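# Control of branching sequences by common external input alone in an associative memory model with weak cross-correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an associative memory of $N$ binary neurons with auto-correlation and weak nonnegative cross-correlation connections, driven by one scalar input shared by all neurons. For finitely many patterns and $N\to\infty$, we determine exactly which patterns such an input can retrieve from a given one. The criterion is a finite combinatorial rule. It holds at every positive noise level at which retrieval states exist, provided the cross-correlations are sufficiently weak. On graphs of bounded degree with finitely many weight values, transitions that use the rule a bounded number of times persist with $\alpha N$ stored patterns, for small $\alpha>0$, and fail with probability at most $e^{-cN}$. Consequently, with auxiliary patterns, two fixed input waveforms run every finite automaton and generate every finite Markov chain with dyadic probabilities, for exponentially long times. For automata, the number of neurons is linear in the size of the transition table. The constants and waveforms are shown to exist but are not computed.

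**Keywords:** branching sequence, common external input, associative memory, controllability, extensive loading

## 1. Introduction

Many learned behaviors are sequences in which one element has several possible successors. The song of the Bengalese finch, which has a finite-state syntax, is a standard example [1]. Classical sequence memories assign one successor to each pattern [2, 3]. When their cross-correlation connections are weak, each pattern remains an attractor, and synchronous or common input can trigger the step to the next one [4, 5].

Katahira, Kawamura, Okanoya and Okada [6] stored branching sequences in such a network. In their theory for $N\to\infty$, common input leaves the network in a mixture of the successors. They selected a branch by adding a bias input correlated with the target pattern. This requires a second system that already knows the patterns. The waveform that moved their network along a sequence was found empirically, and the theory was limited to finitely many patterns.

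Later models also rely on inputs that distinguish between neurons. Cotteret et al. [7] run automata in a Hopfield network by presenting each symbol as an $N$-dimensional mask, and they find linear capacity for dense patterns by simulation. Dabagia, Papadimitriou and Vempala [8] prove that an assembly model can simulate automata, with a separate input assembly for each symbol. Probabilistic branching has been simulated with competing chains [9] and with noise that is coherent within each subpopulation [10]. A recent theory of sequential retrieval treats branching numerically [11]. Individually wired threshold networks can simulate automata with sublinearly many neurons [12], but they are not memories of random patterns.

In this paper, we ask what the common input can do alone. At a single step it cannot change the order of the overlaps. We show that this is essentially its only limitation. This gives a necessary and sufficient condition for retrieval in the limit $N\to\infty$, for any nonnegative transition matrix and sufficiently weak cross-correlations. For graphs of bounded degree, we then carry the positive results over to a number of patterns proportional to $N$. In particular, the learning rule of [6], with auxiliary patterns and no bias input, realizes every finite-state syntax.

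Section 2 defines the model and the combinatorial rule. Section 3 treats the macroscopic dynamics, and §4 treats extensive loading. Section 5 gives our conclusions.

## 2. Model

We use the network of [6] without bias input. The states $x_i^t=\pm1$ are updated synchronously by

$$
x_i^{t+1}=\operatorname{sgn}\Big(\sum_{j=1}^N J_{ij}x_j^t+\zeta_i^t+\eta^t\Big),\qquad
J_{ij}=\frac1N\sum_{\mu,\nu=1}^p\xi_i^\mu A_{\mu\nu}\xi_j^\nu-\frac pN\delta_{ij}.
\tag{1}
$$

The $\xi_i^\mu$ are independent uniform signs. The $\zeta_i^t$ are independent centered Gaussians of variance $\sigma^2$. The scalar $\eta^t$ is the common input, and we call a finite sequence of its values a *word*. We take

$$
A=I+\varepsilon W,\qquad W_{\mu\nu}\ge0 .
$$

The rule of [6] for storing a directed graph is

$$
W_{\mu\nu}=1/p_\nu\ \text{ if }\nu\to\mu,\qquad W_{\mu\nu}=0\ \text{ otherwise},
\tag{2}
$$

where $p_\nu$ is the number of successors of $\nu$.

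The overlaps are $m_\mu=N^{-1}\sum_i\xi_i^\mu x_i$. For fixed $p$ and $N\to\infty$ they obey [5, 6]

$$
m^{t+1}=\Phi_{\eta^t}(Am^t),\qquad
\Phi_\eta(h)=\langle\xi\,g(\xi\cdot h+\eta)\rangle,\qquad
g(u)=\operatorname{erf}\frac{u}{\sqrt2\sigma}.
\tag{3}
$$

Brackets denote the average over all random variables inside them. To obtain estimates independent of $p$, we regard $\Phi_\eta$ as a map of $H=\ell^2(\mathbb N)$ and pad finite vectors and matrices with zeros. We write $e_\nu$ for a basis vector and $1_S$ for the indicator of a set $S$. Scalar functions act on vectors coordinatewise.

The map $\Phi_\eta$ takes values in the unit ball and has Lipschitz constant $\gamma=g'(0)=\sqrt{2/\pi}/\sigma$. **Throughout, we assume**

$$
0<\sigma<\sqrt{2/\pi},\quad\text{that is,}\quad\gamma>1 .
$$

This is exactly the range in which $g$ has a positive fixed point $m_*$, so that retrieval states exist. Put

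$$
\mathcal U_\nu(r)=\{m:\ \|m-ae_\nu\|<r\text{ for some }a\in[m_*,1]\}.
$$

The derivative of $\Phi_0$ is Lipschitz and equals $g'(a)I$ at $ae_\nu$, where $g'(a)\le g'(m_*)<1$ for $a\ge m_*$. We fix any $r<m_*/3$ so small that $\Phi_0$ is a strict contraction on $\mathcal U_\nu(r)$. It then maps this set into $\mathcal U_\nu(r')$ for some $r'<r$. We say that pattern $\nu$ is *retrieved* when $m\in\mathcal U_\nu(r)$.

### 2.1 Effect of common input

Let $V$ be uniform on $[-1,1]$ and independent of $\xi$. Averaging first over $\xi^\mu$, or over $\xi^\mu$ and $\xi^\nu$, gives

$$
\Phi_\eta(h)_\mu=h_\mu\langle g'(\eta+Z_\mu)\rangle,\qquad Z_\mu=Vh_\mu+\sum_{j\ne\mu}\xi^jh_j,
\tag{4}
$$

$$
\Phi_\eta(h)_\mu-\Phi_\eta(h)_\nu=(h_\mu-h_\nu)\Big\langle g'\Big(\eta+V(h_\mu-h_\nu)+\sum_{j\ne\mu,\nu}\xi^jh_j\Big)\Big\rangle .
\tag{5}
$$

Since $g'>0$, the map $\Phi_\eta$ preserves signs, ties and order. Only $W$ can reorder the overlaps. The common input decides which patterns are active together when this happens.

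The noiseless limit gives a simple illustration. Take patterns $0,1,2$ with $W_{10}=2$ and $W_{20}=W_{22}=1$, and start from pattern $0$. For small $\varepsilon$, the word $(-1,0)$ produces

$$
(1,0,0)\to(\tfrac12,\tfrac12,0)\to(0,1,0).
$$

The word $(-1-2\varepsilon,\,-(1+2\varepsilon)/4,\,0)$ selects the other branch:

$$
(1,0,0)\to(\tfrac14,\tfrac14,\tfrac14)\to(0,\tfrac12,\tfrac12)\to(0,0,1).
$$

To describe the general mechanism, let $y\ge0$ be nonzero and finitely supported. Its *levels* are its distinct positive values, in decreasing order. Its *ranking* is the chain $S_1\subset\dots\subset S_q$ of nonempty sets of the form $\{\mu:y_\mu\ge\theta\}$ with $\theta>0$. We allow two moves on rankings.

* **Merge.** Delete some, but not all, of the sets.
* **Split by $S$**, where $S$ belongs to the chain. Replace the ranking of $y$ by that of $y+\tau W1_S$ for small $\tau>0$.

A split breaks ties, including the tie at zero, according to the total weight received from $S$. It retains all the old sets and depends on $y$ only through its ranking. We call $\mu$ *derivable* from $\nu$ if a sequence of moves leads from the one-set chain $\{\nu\}$ to the one-set chain $\{\mu\}$.

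## 3. Macroscopic dynamics ($N\to\infty$)

### 3.1 Theory

We first show that small overlaps can be made to follow the linear flow $e^{tW}$. The main step, Proposition 6, is that the common input can move the levels of a vector freely, subject to their order. Together these facts realize the two moves.

**Small overlaps.** The variable $Z_\mu$ is symmetric and $\langle Z_\mu^2\rangle\le\|h\|^2$. Hence (4) gives

$$
\|\Phi_\eta(h)-g'(\eta)h\|\le C\|h\|^3 .
\tag{6}
$$

The *gain* $g'(\eta)$ takes every value in $(0,\gamma]$. Choose $\eta_-$ with gain $1/\gamma$. Following the classical linearizations of Poincaré and Koenigs, define

$$
P(y)=\lim_{n\to\infty}\Phi_0^n(\gamma^{-n}y),\qquad
L(m)=\lim_{n\to\infty}\gamma^n\Phi_{\eta_-}^n(m).
$$

By (6), consecutive approximants of $P$ differ by $O(\gamma^{-2n}\|y\|^3)$. Thus $P$ exists on $H$, is $1$-Lipschitz, and satisfies $P(\gamma y)=\Phi_0(P(y))$. For small $m$, (6) gives $\|\Phi_{\eta_-}^n(m)\|\le2\gamma^{-n}\|m\|$, so $L$ exists and is continuous near $0$. Both maps are the identity up to a cubic error.

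**Lemma 1.** Fix $t\ge0$, $K$ and $B$. For small $s>0$ and $0<\varepsilon\le1$, there is a word, depending only on $s,t,\varepsilon$, with the following property. Whenever $\|W\|\le K$ and $\|y\|\le B$, it takes $sy$ to within $Cs^2+C_s\varepsilon$ of $P(e^{tW}y)$ under (3). For $W=0$ the term $C_s\varepsilon$ is absent.

*Proof.* Choose $n$ with $\gamma^{-n}/s\in[1,\gamma)$, and let $k=\lfloor t/(2\varepsilon)\rfloor$. Use one input of gain $\gamma^{-n}/s$, then $k$ inputs $\eta_-$, then $k+n$ zeros.

During the first $2k+1$ steps, write $m^j=s_jy^j$, where $s_j$ is $s$ times the product of the preceding gains. Then

$$
y^{j+1}=Ay^j+O(s_j^2\|y^j\|^3),\qquad \sum_js_j^2=O(s^2).
$$

The powers $A^j$ with $j\le2k+1$ are uniformly bounded. So the $y^j$ stay bounded for small $s$, and $y^{2k+1}=e^{tW}y+O(s^2+\varepsilon)$. Since $s_{2k+1}=\gamma^{-n}$, the last $n$ steps apply the $n$th approximant of $P$, up to an error $C_s\varepsilon$. ∎

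Until Proposition 7 we use only the maps $\Phi_\eta$, that is, we set $A=I$. Let $R\subset H$ be any closed set with $\Phi_\eta(R)\subset R$ for all $\eta$. Its tangent cone at zero,

$$
D=\{\lim_j m^j/s_j:\ m^j\in R,\ s_j\downarrow0\},
$$

is a closed cone. Lemma 1 with $W=0$ shows that $P(D)\subset R$. By definition, $L$ maps small points of $R$ into $D$.

A *loop* is a map

$$
y\mapsto L\circ\Phi_{\eta_n}\circ\dots\circ\Phi_{\eta_1}\circ P(sy),
$$

with $s>0$ and the inputs fixed, on the open set where it is defined. Loops are continuous and preserve $D$. They also preserve rankings, because the products of the positive factors in (4) and (5), divided by the gains, converge to positive limits.

**Lemma 2.** If $y\in D$ and $\beta,t>0$, then $\tanh(\beta y)$ and $E_t(y)=y/\sqrt{1+ty^2}$ belong to $D$.

*Proof.* For $\eta=\sigma^2\beta/s$ we have

$$
g'(\eta+sZ)/g'(\eta)=e^{-\beta Z-s^2Z^2/(2\sigma^2)}.
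$$

With $Z_\mu$ formed from $y$,

$$
y_\mu\langle e^{-\beta Z_\mu}\rangle=\frac{\tanh(\beta y_\mu)}{\beta}\prod_j\cosh(\beta y_j).
\tag{7}
$$

The $Z_\mu$ are uniformly sub-Gaussian for bounded $y$. Hence $\Phi_\eta(sy)/(sg'(\eta))$ tends to the vector (7) as $s\to0$, uniformly on bounded sets. This proves the first claim.

The map $y\mapsto\tanh(\beta y)/\beta$ adds $2\beta^2/3+O(\beta^4)$ to each $y_\mu^{-2}$. Iterating it $\lfloor3t/(2\beta^2)\rfloor$ times and letting $\beta\to0$ gives $E_t$. ∎

**Near a mixed state.** Let $|S|=n$ and $h=u1_S$ with $u>0$. Write $X_j=\xi^1+\dots+\xi^j$. By (4) and (5), one step near $h$ multiplies small coordinates outside $S$, the amplitude $u$, and small differences inside $S$ by, respectively,

$$
\rho=\langle g'(\eta+uX_n)\rangle,\qquad
\bar\rho=\langle g'(\eta+uX_{n-1}+uV)\rangle,\qquad
\rho_d=\langle g'(\eta+uX_{n-2})\rangle .
$$

Statements about differences inside $S$ are void when $n=1$. With primes denoting derivatives in $\eta$, put

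$$
\kappa=\frac\rho{\bar\rho},\qquad
\lambda=\frac{\rho_d}{\bar\rho},\qquad
b=1+\frac{2u^2\rho''}{3\rho}-\kappa^2 .
\tag{8}
$$

The next inequality allows us to treat every noise level.

**Lemma 3.** Take $\eta=0$ if $n$ is odd and $\eta=u$ if $n$ is even. Then $\kappa<1$, $\lambda>\kappa$ and $b>0$.

*Proof.* Let $n'$ be the odd member of $\{n,n+1\}$, and let $\tau=\sigma^2/(2u^2)$. By Fourier inversion, up to a common positive factor, the quantities

$$
\rho,\qquad -u^2\rho'',\qquad \bar\rho,\qquad \rho_d
$$

are the integrals over $\mathbb R$ of $e^{-\tau\theta^2}\cos^{n'}\theta$ against

$$
1,\qquad \theta^2,\qquad \tan\theta/\theta,\qquad \cos^{-2}\theta .
$$

We fold these integrals onto $|\theta|<\pi/2$, using

$$
\Theta=\sum_{k\in\mathbb Z}(-1)^ke^{-\tau(\theta+k\pi)^2},\qquad
\Psi=\sum_{k\in\mathbb Z}(-1)^k\frac{e^{-\tau(\theta+k\pi)^2}}{\theta+k\pi}.
$$

They become the integrals of $\cos^{n'}\theta$ against $\Theta$, $-\partial_\tau\Theta$, $\Psi\tan\theta$ and $\Theta\cos^{-2}\theta$.

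Jacobi's triple product gives $\Theta=e^{-\tau\theta^2}\Pi$, where

$$
\Pi=\prod_{j\ge1}(1-e^{-2j\pi^2\tau})
(1-e^{-\tau\pi[(2j-1)\pi+2\theta]})
(1-e^{-\tau\pi[(2j-1)\pi-2\theta]}).
$$

Each factor is positive and increases with $\tau$. The product of the last two decreases with $|\theta|$. It follows that $-\partial_\tau\Theta\le\theta^2\Theta$. For $\theta>0$, it also follows that

$$
-\partial_\tau\Psi=-\frac{\partial_\theta\Theta}{2\tau}\ge\theta\Theta .
$$

Integrating from $\tau$ to $\infty$, and using the monotonicity of $\Pi$ in $\tau$, gives $\Psi\ge\Theta/\theta$.

Let $\mathbb E$ refer to the probability density proportional to $\Theta\cos^{n'}\theta$ on $|\theta|<\pi/2$, and let $M=\mathbb E\theta^2$. We have shown that

$$
u^2\rho''/\rho\ge-M,\qquad
\kappa^{-1}\ge\mathbb E\frac{\tan\theta}\theta>1,\qquad
\lambda/\kappa=\mathbb E\cos^{-2}\theta>1 .
$$

The density is $\cos\theta$ times a decreasing function of $|\theta|$, so $M\le\pi^2/4-2<1/2$. It is also a mixture of uniform densities on symmetric intervals, so $\mathbb E\theta^4\ge\frac95M^2$ (the Gauss–Winckler inequality). Since $\tan\theta/\theta\ge1+\theta^2/3+2\theta^4/15$,

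$$
b\ge1-\tfrac23M-\left(1+\tfrac13M+\tfrac6{25}M^2\right)^{-2}.
$$

This is positive, because for $0<M\le1/2$,

$$
\left(1-\tfrac23M\right)\left(1+\tfrac13M+\tfrac6{25}M^2\right)^2-1
=M^2\left(\tfrac{11}{75}-\tfrac{158}{675}M-\tfrac{92}{1875}M^2-\tfrac{24}{625}M^3\right)>0 .\quad∎
$$

For $y\ge0$ near $1_S$, we rescale after every operation so that $\min_Sy=1$. We use the coordinates

$$
d=\max_Sy-1,\qquad w_\mu=y_\mu^{-2}-1\quad(\mu\notin S,\ y_\mu>0).
$$

**Lemma 4.** For every loop $y\mapsto y'$ defined at $1_S$, there are constants $\lambda,\kappa>0$ and $b$ such that, as $y\to1_S$,

$$
\begin{aligned}
y'_\mu-y'_\nu&=\lambda(y)(1+O(d))(y_\mu-y_\nu)&&(\mu,\nu\in S),\\
w'_\mu&=\kappa(y)^{-2}(w_\mu+b+o(1))&&(\mu\notin S).
\end{aligned}
\tag{9}
$$

The errors are uniform in the indices, $\lambda(y)\to\lambda$, and $\kappa(y)\to\kappa$. There is a loop $G$ with $\lambda<1$, $\kappa<1$ and $b>0$. If $|S|\ge2$, there is a loop $F$ with $\lambda>1$ and $\kappa<1$.

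*Proof.* Consider one step, and let $\rho=\langle g'(\eta+\xi\cdot h)\rangle$ for general $h$. Expanding both $\rho$ and (4) in $h_\mu$ gives

$$
\Phi_\eta(h)_\mu=h_\mu\left(\rho-\tfrac13\rho''h_\mu^2+O(h_\mu^4)\right).
\tag{10}
$$

Thus $\Phi_\eta(h)_\mu^{-2}=\rho^{-2}(h_\mu^{-2}+2\rho''/(3\rho)+O(h_\mu^2))$. After rescaling, this is the second line of (9), with the constants (8).

The factor in (5) is an even function of $h$ with gradient $O(\|h\|)$. It is the same for all pairs in $S$ when $h$ is constant on $S$. These factors therefore agree up to $O(\|h\|^2d)$, which gives the first line.

Under composition the constants combine as

$$
\lambda=\prod_i\lambda_i,\qquad \kappa=\prod_i\kappa_i,\qquad b=\sum_ib_i\prod_{j<i}\kappa_j^2 .
\tag{11}
$$

For bounded inputs, $\lambda_i-1$, $\kappa_i-1$, $b_i$ and the error terms all carry a factor $O(\|h\|^2)$. The amplitudes of the steps that make up $P$ and $L$ decay geometrically, so their contributions converge uniformly. This proves (9).

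We choose the inputs of $G$ and $F$ along the orbit of $1_S$. A step of *type I* uses the input of Lemma 3. A step of *type II* uses an input that maximizes $\rho_d$. In the latter case $\lambda\ge\kappa$, since $\rho$ is an average of translates of $\rho_d$. Also $\lambda>1$, since $\bar\rho$ is the average of the nonconstant analytic function $\rho_d$ over $[\eta-2u,\eta+2u]$.

Both types have $|\eta|\le nu$, so $\bar\rho\to\gamma>1$ as $u\to0$. From a given initial amplitude, they therefore keep $u$ in a compact subset of $(0,1]$. On this set, the strict inequalities above are uniform.

*Construction of $G$.* Apply $P(s\,\cdot)$, then $j$ steps of type I, then the input $\eta=j^2$, then $L$.

The map $P$ contributes $O(s^2)$ to $b$, and every step of type I contributes a positive amount. The amplitude grows geometrically until it exceeds a fixed small constant. The next step then contributes at least some $c>0$ independent of $s$. Fix $s$ so small that the sum so far exceeds $c/2$ for all large $j$.

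The $j$ steps multiply $\kappa$ by at most $e^{-c'j}$ and $\lambda$ by at most $e^{Cj}$. For the step with large $\eta$, the Gaussian tails give

$$
\rho\asymp e^{-(\eta-nu)^2/(2\sigma^2)},\qquad
\bar\rho\asymp\rho/\eta,\qquad
\rho_d=O(e^{-c''\eta}\rho),\qquad
\rho''=O(\eta^2\rho).
$$

Let $j\to\infty$. The total $\lambda$ and $\kappa$ tend to $0$, and so do the contributions of this step and of $L$ to $b$. A large $j$ gives $G$.

*Construction of $F$.* Apply $P$, then $i$ steps of type II, then $j$ steps of type I, then one fixed large input, then $L$. The initial and final parts contribute factors bounded above and below.

Given $i$, take the least $j\ge0$ for which the loop has $\kappa<1$. Then $\log\lambda\ge ci-Cj-C$. If $j>0$, minimality bounds $\kappa$ from below, so also $\log\lambda\ge cj-C$. For large $i$, one of these bounds is positive. ∎

We use these loops in a procedure called *clearing*. Fix a small $d_0>0$, and let $\|y-1_S\|\le\delta\ll d_0$. Apply $G$ a total of $j$ times. Then apply $F$ until $d\ge d_0$, omitting this stage if $d=0$.

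By (9), each application shrinks the coordinates outside $S$ by at least a fixed factor. The quantity $d$ first decreases and then increases geometrically, so its sum over the procedure is $O(d_0)$. The orbit thus stays where (9) applies, and:

* **(C1)** The part outside $S$ tends to zero as $j\to\infty$, uniformly in $y$.
* **(C2)** Unless $d=0$, the final $d$ lies in $[d_0,Cd_0]$. Ratios of nonzero differences inside $S$ change by at most a factor $2$.
* **(C3)** Ratios of the $w_\mu$ change by a factor $1+O(\delta^2)$.

**Lemma 5.** Let $y$ have ranking $S_1\subset\dots\subset S_k$ with $k\ge2$. Compositions of loops, rescalings and maps $\tanh(\beta\,\cdot)$ take $y$ arbitrarily close to $1_{S_{k-1}}$.

*Proof.* As $\beta\to\infty$, the vector $\tanh(\beta y)$ tends to $1_{S_k}$. The gap between its last two levels becomes arbitrarily large compared with the gaps above it. Apply clearing with $S=S_k$. By (C2), a subsequence converges to a vector with ranking $S_{k-1}\subset S_k$. By continuity, it suffices to treat such a two-level vector $y$.

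Let $R'$ be the closure of the set of points $\Phi_{\eta_n}\circ\dots\circ\Phi_{\eta_1}(P(sy))$ with $s>0$. It is compact and invariant. Each nonzero point equals some $u$ on $S_{k-1}$ and $au$ on $S_k\setminus S_{k-1}$. Let $a_*<1$ be the infimum of the ratio $a$, and suppose that $a_*>0$.

Suppose the infimum is attained at $m$. Take $\mu$ in the upper level and $\nu$ in the lower level. Then

$$
f(\eta)=\Phi_\eta(m)_\nu-a_*\Phi_\eta(m)_\mu\ge0 .
$$

By (4), $\int\Phi_\eta(m)\,d\eta=2m$. (Averaging over a threshold in this way also underlies evolving sets [13].) Hence $\int f=0$, and $f$ vanishes identically. But (4) and (7) show that $\int e^{-\eta}\Phi_\eta(m)\,d\eta$ is a positive multiple of $\tanh m$. Thus $\tanh(a_*u)=a_*\tanh u$, which contradicts strict concavity.

If the infimum is not attained, a minimizing sequence tends to zero. The tangent cone of $R'$ then contains a vector $y_*$ of ratio $a_*$, and $P(sy_*)\in R'$. For $\eta=0$ and $h\to0$ we have $\rho''/\rho\to-\sigma^{-2}$. By (10), every step $P(sy_*/\gamma)\mapsto P(sy_*)$ with small $s$ strictly lowers the ratio. So $P(sy_*)$ has ratio below $a_*$, again a contradiction.

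Therefore $a_*=0$, and $1_{S_{k-1}}$ lies in the tangent cone of $R'$. (If the infimum is attained at $m$, use $\Phi_\eta(m)$ with $\eta\to\infty$.) The orbit thus contains arbitrarily small points of arbitrarily small ratio. Applying $L$ gives the required loop. ∎

**Proposition 6.** If $D$ contains one vector with ranking $\mathcal C$, it contains every vector whose ranking is $\mathcal C$ or a subchain of $\mathcal C$.

*Proof.* Let $\mathcal C=(S_1,\dots,S_q)$ with $q\ge2$; the case $q=1$ is trivial. We adjust the levels from the lowest upward.

For $1\le k\le q$, let $\mathcal Z_k$ be the set of positive vectors $z=(z_{k+1},\dots,z_q)$ for which there are $y^j\in D$ with ranking $\mathcal C$, and numbers $T_j\to\infty$, such that:

* $y^j$ converges to a vector with ranking $(S_1,\dots,S_k)$;
* the levels $u_i^j$ of $y^j$ satisfy $(u_i^j)^{-2}/T_j\to z_i$ for $i>k$.

By assumption, $\mathcal Z_q$ contains the empty vector. We claim that for $k\ge2$,

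$$
z\in\mathcal Z_k,\ \tau>0\quad\Longrightarrow\quad
(\tau,z_{k+1}+\tau,\dots,z_q+\tau)\in\overline{\mathcal Z_{k-1}} .
\tag{12}
$$

Put $S=S_{k-1}$ and fix a small $\delta$. By Lemma 5, one fixed composition takes $\lim y^j$ to within $\delta$ of $1_S$. Apply it to $y^j$ for large $j$. It preserves rankings. By (10), it multiplies all the vanishing levels by factors with a common positive limit.

Let $w_k,\dots,w_q$ be the $w$-coordinates of the levels outside $S$. After rescaling $T_j$, we have $w_i/T_j\to z_i$ for $i>k$. The value $\Omega_j=w_k$ has a finite limit, which is at least of order $\delta^{-2}$.

Now repeat the following round: apply $G$, and then $E_t$. With our normalization, $E_t$ divides every $w_i$ by $1+t$. It multiplies differences inside $S$ by $(1+O(d))/(1+t)$. We choose $t$ to restore $w_k$ to $\Omega_j$. This $t$ is positive and bounded, because $G$ has $\kappa<1$.

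The vector stays within $O(\delta)$ of $1_S$, and $d$ decreases geometrically. Hence ratios of differences inside $S$ change by a bounded factor, however many rounds are made.

Track the $w_i$ with the common scale factors removed. Since $b>0$ in (9), each round adds the same positive amount to every $w_i$, up to a factor $1+o(1)$. It multiplies $w_k$ by $1+(b+o(1))/\Omega_j$. Here $o(1)\to0$ as $\delta\to0$, uniformly over the rounds.

Stop when $w_k$ first exceeds $\tau T_j$. For large $j$ we then have, coordinatewise,

$$
(w_k,\dots,w_q)=T_j(\tau,z_{k+1}+\tau,\dots,z_q+\tau)(1+o(1)).
$$

Apply clearing with parameter $j$. By (C1) and (C2), a subsequence converges to a vector with ranking $(S_1,\dots,S_{k-1})$. By (C3), a further subsequence gives an element of $\mathcal Z_{k-1}$ within $o(1)$ of the vector in (12). Letting $\delta\to0$ proves (12).

By induction, $\overline{\mathcal Z_1}$ contains every increasing positive vector. For $z\in\mathcal Z_1$, apply $E_{\tau T_j}$ to $y^j$, multiply by $T_j^{1/2}$, and let $j\to\infty$. We obtain a vector of $D$ whose levels have inverse squares $(\tau,z_2+\tau,\dots,z_q+\tau)$. Every vector with ranking $\mathcal C$, or a subchain of it, is a limit of such vectors. Since $D$ is closed, the proposition follows. ∎

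We now restore the cross-correlations.

**Proposition 7.** Let $W\ge0$ be an $\mathbb N\times\mathbb N$ matrix with $\|W\|\le K$ and finitely supported columns. Suppose $\mu$ is derivable from $\nu$. Then there are $\Lambda$ and $\varepsilon_0>0$ such that, for each $0<\varepsilon<\varepsilon_0$, some word maps $\mathcal U_\nu(r)$ into $\mathcal U_\mu(r/2)$. The same word works for every $\widetilde W$ with $\|\widetilde W\|\le K$ that shares the first $\Lambda$ columns of $W$.

*Proof.* Call $m$ *good* if the conclusion holds with some ball about $m$ in place of $\mathcal U_\nu(r)$. The good points form an open set, which contains $m_*e_\mu$. If $\Phi_\eta(m)$ is good, then so is $m$. Hence the set $R$ of points that are not good is closed and invariant. Let $D$ be its tangent cone.

We first show that $e^{tW}D\subset D$ for $t\ge0$. Suppose $y\in D$ and $P(e^{tW}y)$ is good. By the power series, $e^{t\widetilde W}y\to e^{tW}y$ as the number of shared columns grows, uniformly in $\widetilde W$. Lemma 1 then shows that $sy'$ is good for all small $s$ and all $y'$ near $y$. This contradicts $y\in D$. So $P(e^{tW}y)\in R$. Replacing $y$ by $sy$ and letting $s\to0$ gives $e^{tW}y\in D$.

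Say that $D$ *contains* a ranking if it contains all vectors with that ranking. This property survives a merge, by Proposition 6.

Consider a split by $S$. Let $y$ have the old ranking, and let $y+\tau W1_S$ have the new ranking $\mathcal C'$, with support $S'$. For $\delta>0$ the vector $1_S+\delta y$ has the old ranking. So $D$ contains the nonnegative vector

$$
y^\delta=e^{\delta\tau W}(1_S+\delta y)=1_S+\delta(y+\tau W1_S)+O(\delta^2).
$$

For small $\delta$, its values on each set of $\mathcal C'$ exceed all its values outside that set. Moreover, $\tanh(\delta^{-3/2}y^\delta)\to1_{S'}$ in $H$. Fix a small $\delta$ and clear this last vector. By (C1) and (C2), $D$ contains a vector with support $S'$ whose ranking includes $\mathcal C'$. By Proposition 6, $D$ contains $\mathcal C'$.

Now suppose $m_*e_\nu\in R$. The points $\Phi_\eta(m_*e_\nu)$ are positive multiples of $e_\nu$ and tend to zero as $\eta\to\infty$. So $e_\nu\in D$. Following the derivation gives $e_\mu\in D$, and hence $P(e_\mu)\in R$. This is a positive multiple of $e_\mu$, so its iterates under $\Phi_0$ converge to $m_*e_\mu$. Thus $m_*e_\mu\in R$, a contradiction.

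Therefore $m_*e_\nu$ is good. For small $\varepsilon$, a fixed number of zero inputs takes $\mathcal U_\nu(r)$ into the corresponding ball. ∎

### 3.2 Results

**Theorem 1.** Let $0<\sigma<\sqrt{2/\pi}$, and let $W$ be a nonnegative $p\times p$ matrix. For all sufficiently small $\varepsilon>0$ and all $\nu,\mu$, the following are equivalent for the dynamics (3) started at $e_\nu$.

1. Some word retrieves pattern $\mu$.
2. With independent Gaussian common inputs of positive variance, $\mu$ is retrieved at some time with positive probability.
3. The pattern $\mu$ is derivable from $\nu$.

*Proof.* The successful words of a given length form an open set, so statements 1 and 2 are equivalent. Proposition 7 shows that 3 implies 1.

For the converse, let $K_0$ be the largest row sum of $W$, and assume $\varepsilon pK_0<1$. Since $\Phi_\eta$ preserves rankings, it suffices to show that the ranking of $Am$ arises from that of $m$ by moves.

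Write $m=\sum_kc_k1_{S_k}$, summing over the sets in its ranking. Here we number the sets so that $0<c_1\le c_2\le\cdots$. Pass from $m$ to $Am$ along straight segments, adding the vectors $\varepsilon c_kW1_{S_k}$ in this order.

By the end of segment $k$, each coordinate has increased by at most $\varepsilon pK_0c_k<c_k$. The initial gap between $S_k$ and its complement was $c_k$. So $S_k$ belongs to the ranking throughout segment $k$. The ranking changes at finitely many points of this segment. Arriving at such a point is a merge, and leaving it is a split by $S_k$.

If $\mu$ is retrieved, $m_\mu$ is the unique largest overlap. A final merge gives the chain $\{\mu\}$. ∎

The criterion does not depend on $\sigma$. At a single branching point it has a simple form.

**Corollary 1.** Let pattern $0$ have successors $1,\dots,k$. Suppose $W_{j0}=v_j>0$ for $j\ge1$, $W_{jj}=a_j\ge0$ for $j\ge0$, and all other entries vanish. For small $\varepsilon$, a word can lead from $0$ to a successor $\mu$ in (3) if and only if

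* $a_\mu+v_\mu>a_0$, and
* no other successor $j$ has both $a_j\ge a_\mu$ and $v_j\ge v_\mu$.

*Proof.* If the first condition fails, the inequality $m_0\ge m_\mu$ is preserved at every step. If the second fails, $m_j\ge m_\mu$ is preserved.

If both hold, alternate splits and merges to obtain the one-set chains

$$
\{0\},\qquad
\{0\}\cup\{j:v_j\ge v_\mu\},\qquad
\{j:v_j\ge v_\mu,\ a_j+v_j\ge a_\mu+v_\mu\},\qquad
\{\mu\}.\quad∎
$$

Sequence A of [6] has equal $v_j$ and $a_j=0$, so no word selects a branch in (3). Unequal cross-correlations alone allow only the strongest branch. If the auto-correlations are ordered oppositely and $a_0=0$, every branch can be selected.

## 4. Extensive loading ($p\le\alpha N$)

### 4.1 Theory

We return to the finite network (1). As in rigorous work on static retrieval [14, 15], we use an estimate that holds for all network states at once. Correlations between the current state and the patterns then need no separate treatment.

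**Lemma 8.** Fix $\delta>0$ and a finite set of input values. There are $\alpha,c>0$ such that, for large $N$ and $p\le\alpha N$, the following holds with probability at least $1-e^{-cN}$ over the patterns. For every state $x^t$, every $A$ with $\|A\|\le2$, and every allowed $\eta^t$,

$$
\operatorname{Prob}_\zeta\big[\|m^{t+1}-\Phi_{\eta^t}(Am^t)\|>\delta\big]\le e^{-cN}.
$$

*Proof.* Let $\Xi$ be the $N\times p$ pattern matrix, with rows $\xi_i$. By [16, Theorem 4.6.1], with probability at least $1-2e^{-s^2}$,

$$
\|N^{-1}\Xi^T\Xi-I\|\le C\max(a,a^2),\qquad a=(\sqrt p+s)/\sqrt N .
$$

We may therefore assume that this norm is at most a small $\delta'$. Then $\|\Xi\|\le2\sqrt N$, and $h=Am^t$ satisfies $\|h\|\le4$ for every state.

The map $\Phi^N_\eta(h)=N^{-1}\Xi^Tg(\Xi h+\eta)$ is then $4\gamma$-Lipschitz. For fixed $h$ and a unit vector $v$, the quantity $v\cdot\Phi^N_\eta(h)$ is an average of independent variables with mean $v\cdot\Phi_\eta(h)$. They are bounded by $|\xi_i\cdot v|$, so they are uniformly sub-Gaussian. A deviation larger than $\delta'$ has probability at most $2e^{-c'\delta'^2N}$.

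Take a union bound over a $\delta'$-net of the ball $\|h\|\le4$ and a $1/2$-net of the unit sphere. There are at most $[5(1+8/\delta')]^p$ pairs. For small $\alpha$ this gives, outside an exponentially small event,

$$
\sup_{\|h\|\le4}\|\Phi^N_\eta(h)-\Phi_\eta(h)\|\le(2+5\gamma)\delta' .
$$

Given the patterns and $x^t$, the new spins are independent, with means $g(\xi_i\cdot h+\eta^t-(p/N)x_i^t)$. So the conditional mean of $m^{t+1}$ is within $2\gamma\alpha$ of $\Phi^N_{\eta^t}(h)$.

Finally, $\sum_i(\xi_i\cdot v)^2\le4N$. Hoeffding's inequality and the net on the sphere show that $m^{t+1}$ is within $2\delta'$ of its mean, except with probability $2\cdot5^pe^{-\delta'^2N/8}$. Choose $\delta'$ and then $\alpha$ small. ∎

Taking $\delta'<r$ also ensures that pattern $\nu$ is retrieved in the state $x=\xi^\nu$.

### 4.2 Results

**Theorem 2.** Fix $0<\sigma<\sqrt{2/\pi}$, integers $\Delta,\ell$, and a finite set $\mathcal F$ of positive weights. Consider matrices $W$ with at most $\Delta$ nonzero entries in each row and column, all belonging to $\mathcal F$. There are $\varepsilon_0>0$ and $\Lambda$ such that each $0<\varepsilon<\varepsilon_0$ admits $\alpha,c>0$ and a finite dictionary of words with the following property.

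Let $N$ be large and $p\le\alpha N$. With probability at least $1-e^{-cN}$ over the patterns, the following holds for every such $W$ and every $\mu$ derivable from $\nu$ in at most $\ell$ moves. From any network state in which $\nu$ is retrieved, a dictionary word retrieves $\mu$ with probability at least $1-e^{-cN}$.

This word does not depend on the patterns, the state or $N$. It depends only on the isomorphism class of the weighted graph formed by the edges leaving vertices within $\Lambda$ steps of $\nu$, with $\nu$ and $\mu$ marked.

*Proof.* All these matrices have norm at most $K=\Delta\max\mathcal F$. Label the vertices reachable from $\nu$ in breadth-first order, starting with $\nu=1$. Column $j$ of the restricted matrix is then supported in the first $1+\Delta j$ rows.

The $\mathbb N\times\mathbb N$ matrices with this support property and the stated weights and degrees form a compact space in the product topology. Agreement on finitely many columns is an open condition in this space. Derivability from $1$ in $\ell$ moves is determined by the first $(1+\Delta)^\ell$ columns, and it leaves finitely many possible targets.

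Apply Proposition 7 to each matrix and each of its targets, taking $\Lambda\ge(1+\Delta)^\ell$. A finite subcover gives common values of $\Lambda$ and $\varepsilon_0\le1/K$. For each $\varepsilon<\varepsilon_0$, it gives a finite dictionary whose words map $\mathcal U_\nu(r)$ into $\mathcal U_\mu(r/2)$ under (3). The word can be chosen from $\mu$ and the first $\Lambda$ columns. It also works for the full matrix, once the vertices not reachable from $\nu$ are given unused labels larger than $\Lambda$.

Let $T$ be the greatest word length. Each step of (3) is $2\gamma$-Lipschitz. Apply Lemma 8 with $\delta\sum_{j<T}(2\gamma)^j<r/2$. Except with probability $Te^{-cN}$, the network ends within $r/2$ of the macroscopic trajectory. Decreasing $c$ completes the proof. ∎

Errors in the state do not accumulate from one word to the next. By a union bound, $e^{cN/2}$ successive transitions all succeed with probability at least $1-e^{-cN/2}$.

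Our first application needs no auxiliary patterns.

**Corollary 2.** Consider directed graphs with in- and out-degrees at most $\Delta$, without loops, two-cycles, or edges between two successors of the same vertex. Fix $0<\delta<\Delta^{-3}$. For each such graph, the matrix (2) can be changed by at most $\Delta^2\delta$ per entry so that Theorem 2 applies to every edge, with constants independent of the graph. Thus, for small $\varepsilon$ and $p\le\alpha N$, the common input can lead the network along any prescribed path of length up to $e^{cN/2}$, with probability tending to one.

*Proof.* Greedily assign colors $\chi(\mu)\in\{1,\dots,\Delta^2\}$ so that successors of the same vertex have different colors. Set

$$
W_{\mu\mu}=\delta\chi(\mu),\qquad W_{\mu\nu}=1/p_\nu-\delta\chi(\mu)\quad(\nu\to\mu).
$$

A vertex and its successors induce the configuration of Corollary 1, and every successor satisfies both conditions there. The six moves in that proof use only this induced subgraph to determine the retained sets. They therefore remain valid in the whole graph. ∎

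Sequences A and B of [6] both satisfy these assumptions. If auxiliary patterns are allowed, the rule (2) needs no change, and no restriction on the syntax remains.

**Theorem 3.** Let $0<\sigma<\sqrt{2/\pi}$. There are $C,\varepsilon_0>0$ such that each $0<\varepsilon<\varepsilon_0$ admits $\alpha,c,N_0>0$ and two words $\omega_0,\omega_1$ for which the following statements hold. In each, a directed graph on $p$ vertices is stored by rule (2), and $N\ge\max(N_0,p/\alpha)$. The conclusion holds with probability at least $1-e^{-cN}$ over the patterns.

(a) For every deterministic automaton with $n$ states and $k$ letters, there is a graph with $p\le Cnk$ that has a marked pattern for each state. Each letter is encoded by $O(\log(2nk))$ words from $\{\omega_0,\omega_1\}$, in a way that depends only on $n$ and $k$. Start the network at a marked pattern and present any string of $T$ letters. With probability at least $1-Te^{-cN}$, it retrieves the correct state after every letter.

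(b) Let a finite Markov chain have $E$ nonzero transition probabilities, all multiples of $2^{-B}$ for an integer $B\ge1$. There is a graph with $p\le CEB$ that has a marked pattern for each state. Start at a marked pattern and present $T$ words chosen from $\{\omega_0,\omega_1\}$ by fair coin tosses. The marked patterns retrieved at the ends of words can be coupled to the chain so that they agree except with probability $Te^{-cN}$. Each step of the chain takes $O(B+\log E)$ words.

*Proof.* By a *binary machine* we mean a finite set of nodes, each with outgoing arrows $0$ and $1$ and at most five incoming arrows. We first realize such machines. Take $\Lambda$ from Theorem 2 with $\Delta=5$, $\ell=6$ and $\mathcal F=\{1/5,1\}$.

Replace each node by a root vertex with five outgoing paths, disjoint except at their ends. Two have length two and meet at a vertex $t_0$. Three have length three and meet at a vertex $t_1$. From $t_a$, draw a new path of length $\Lambda+2$ to the root of the node reached by arrow $a$. Under (2), the edges leaving roots have weight $1/5$, and all others have weight $1$.

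Let $S^{(j)}$ be the set of vertices within $j$ steps of a given root. Splitting $j$ times by the largest set and then merging gives the one-set chain $S^{(j)}$.

* Within $S^{(2)}$, the vertex $t_0$ receives weight $2$, and every other vertex receives at most $1$.
* Within $S^{(3)}$, the vertex $t_1$ receives weight $3$, and every other vertex receives at most $2$.

One more split and merge therefore derive either $t_0$ or $t_1$, in at most six moves in total. Each edge $v\to v'$ of a connecting path is derived through the chains $\{v\}$, $\{v,v'\}$, $\{v'\}$.

Because the connecting paths are long, the neighborhoods in Theorem 2 depend only on the position within this construction. They do not depend on the node or the machine. Concatenating the corresponding dictionary words gives a word $\omega_a$ that follows arrow $a$ from every root, with exponentially small failure probability.

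For (a), give each state a node. Its arrow $0$ is a loop. Its arrow $1$ enters a complete binary tree of depth $\lceil\log_2k\rceil$, whose leaves correspond to the letters. Unused leaves have two loops.

Join the leaves with a given target state to the node of that state by a balanced binary tree in which both arrows point toward the target. The result is a binary machine with $O(nk)$ nodes. Encode a letter by a $1$, then its binary digits, then $\lceil\log_2(2nk)\rceil$ zeros. The machine reaches the target state and waits there. A union bound proves (a), after decreasing $c$ to absorb the code length.

For (b), consider a state with $d$ successors. Partition $[0,1)$ into intervals whose lengths are its transition probabilities. Send both arrows of its node into a tree that reads binary digits until the resulting dyadic interval lies in one cell of the partition. This tree has depth at most $B$ and fewer than $d$ undecided nodes at each depth. So it has $O(dB)$ nodes.

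Join the leaves to their targets as in (a). With fair bits, the successive visits to state nodes have exactly the law of the chain. The network follows the machine except with the stated probability. ∎

## 5. Conclusion

For nonnegative and sufficiently weak cross-correlations, we determined which transitions a common external input can produce in the macroscopic dynamics of an associative memory. They are exactly those generated by merging levels of the overlap vector and splitting ties by incoming weight. The failure of branch selection in the theory of [6] comes from an exact tie between successors. On the graphs of Corollary 2, an arbitrarily small change in the connections makes every branch selectable. With auxiliary patterns, the unchanged learning rule runs every finite automaton at extensive loading, for exponentially long times.

Our proofs give no numerical values for $\varepsilon_0$ or $\alpha$, and we do not claim that the value $\varepsilon=0.1$ used in [6] is covered. Reliable retrieval uses designed waveforms; for Gaussian common input we have only characterized which transitions have positive probability. The impossibility part of Theorem 1 concerns $N\to\infty$ at a fixed time, so it does not exclude the finite-size symmetry breaking seen in the simulations of [6].

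The waveforms in Theorem 3 depend on neither the stored patterns nor the stored syntax. In this model, a system upstream of the memory can therefore direct a branching sequence through a single shared signal, without knowing how its elements are represented.
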